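# A one-square convergence proof for inexact Uzawa algorithms for variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Cheng and Han for the inexact Uzawa algorithm for discretized variational inequalities of the second kind with a symmetric elliptic form. The inexact algorithm is treated as an exact one with a larger multiplier space, so that the proof is the expansion of one square. It applies to every fixed symmetric preconditioner that dominates the stiffness matrix, with the step size range of the exact algorithm. The same square proves their theorem for the non-linear algorithm, with their bounds on the inner accuracy and the step size, and without their two matrix lemmas.

*Keywords:* Inexact Uzawa algorithm; Variational inequality of the second kind; Non-expansive mapping

## 1. Introduction

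Friction and viscoplastic flow lead to variational inequalities with a non-differentiable term, known as inequalities of the second kind [7,9,10]. We consider them in the setting of Cheng and Han [6].

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $V$ a closed subspace of $H^1(\Omega)$. Let $l\in V'$, and let $a$ be a symmetric, continuous, elliptic bilinear form on $V$. The norm $\|v\|_a=a(v,v)^{1/2}$ is then equivalent to $\|v\|_V$. Symmetry is used tacitly in [6] and cannot be omitted (Example 4.3).

For $D\subset\Omega$ or $D\subset\partial\Omega$, put $H=L^2(D)^{d_1}$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\mathscr L:V\to H$ be linear, and let $c_0>0$ satisfy

$$\|\mathscr Lv\|^2\le c_0\|v\|_a^2\quad\forall v\in V.\tag{1.1}$$

The non-differentiable term is

$$j(v)=\int_D|\mathscr Lv|=\max_{\mu\in\Lambda}\,(\mu,\mathscr Lv),\qquad \Lambda=\{\mu\in H:|\mu|\le1\text{ a.e.}\}.$$

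The orthogonal projection onto the closed convex set $\Lambda$ is $\mathscr P_\Lambda\mu=\mu/\max(1,|\mu|)$. Like every such projection, it is non-expansive.

Given a finite element space $V_h\subset V$, let $u_h\in V_h$ be the unique solution [9] of

$$a(u_h,v-u_h)+j(v)-j(u_h)\ge l(v-u_h)\quad\forall v\in V_h.\tag{1.2}$$

Uzawa algorithms start from the standard multiplier form of this problem: there is $\lambda_h\in\Lambda$ such that

$$a(u_h,v)+(\lambda_h,\mathscr Lv)=l(v)\quad\forall v\in V_h,\tag{1.3}$$

$$\lambda_h=\mathscr P_\Lambda(\lambda_h+\rho\mathscr Lu_h)\quad\forall\rho>0.\tag{1.4}$$

For completeness we recall why. Put $w=l-a(u_h,\cdot)\in V_h'$. The choices $v=0$ and $v=2u_h$ in (1.2) give $w(u_h)=j(u_h)$, and then $w\le j$. The functionals $(\mu,\mathscr L\,\cdot)$, $\mu\in\Lambda$, form a compact convex subset of $V_h'$ with support function $j$. By separation, $w$ is one of them, which is (1.3). Moreover $(\mu-\lambda_h,\mathscr Lu_h)\le j(u_h)-w(u_h)=0$ for all $\mu\in\Lambda$, which is (1.4).

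The exact Uzawa algorithm [1] alternately solves (1.3) and applies the map in (1.4). Its classical convergence proof for $0<\rho<2/c_0$ removes the projection and expands a square [9,10]. Inexact algorithms solve (1.3) only approximately. They were analyzed for linear saddle point problems in [3,5,8], and for (1.2) by Cheng and Han.

Their main result [6, Theorem 2.2] is that Algorithm 2.1 below converges if the preconditioning form $a_0$ and the step size satisfy

$$a(v,v)\le a_0(v,v)\le\omega\,a(v,v)\quad\forall v\in V_h,\qquad 1\le\omega<5,\qquad 0<\rho<\frac{5-\omega}{2c_0}.\tag{1.5}$$

Their proof adds to the classical one an estimate of the inexactness, obtained by completing a second square and applying both spectral bounds. They reduce the non-linear algorithm to the linear one [6, Theorem 2.7] through a lemma of Bank, Welfert and Yserentant [3] and a further matrix lemma.

Algorithm 2.1 is also a method of Arrow–Hurwicz type; see [2,10,11] for related convergence results. The closest later work known to us is that of Bitterlich, Boţ, Csetnek and Wanka [4]. After one introduces a variable for $\mathscr Lv$ and applies Moreau's decomposition, Algorithm 2.1 becomes their proximal alternating minimization algorithm with proximal metric $a_0-a$. Their Theorem 8 (arXiv numbering) then gives convergence for $0<\rho<2/c_0$, so this larger range is not new. Their proof combines monotonicity inequalities for two subproblems with several three-point identities, including a separate one for the proximal term. It assumes non-increasing metrics, and so does not cover the non-linear algorithm.

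In this paper we remove the separate estimate of the inexactness. We append two components to the multiplier, after which the classical proof for the exact algorithm applies as it stands. The quantity that decreases is the error norm of Bramble, Pasciak and Vassilev [5]. Written in components, our inequality for the linear algorithm is the one that the three-point identities yield. What we add is its derivation from a single square, and the observation that the same square handles the non-linear algorithm. The proofs use no result from [3–6].

## 2. Inexact Uzawa algorithms

Let $a_0$ be a symmetric bilinear form on $V_h$ with

$$a(v,v)\le a_0(v,v)\quad\forall v\in V_h.\tag{2.1}$$

**Algorithm 2.1.** Starting from $u_h^0\in V_h$ and $\lambda_h^0\in\Lambda$, define $u_h^{n+1}\in V_h$ and $\lambda_h^{n+1}\in\Lambda$ for $n\ge0$ by

$$a_0(u_h^{n+1}-u_h^n,v)=l(v)-a(u_h^n,v)-(\lambda_h^n,\mathscr Lv)\quad\forall v\in V_h,\tag{2.2}$$

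$$\lambda_h^{n+1}=\mathscr P_\Lambda(\lambda_h^n+\rho\mathscr Lu_h^{n+1}).\tag{2.3}$$

Write $e^n=u_h^n-u_h$ and $\epsilon^n=\lambda_h^n-\lambda_h$. Since $\mathscr P_\Lambda$ is non-expansive, (1.4) and (2.3) give

$$\|\epsilon^{n+1}\|\le\|\epsilon^n+\rho\mathscr Le^{n+1}\|.\tag{2.4}$$

Condition (1.5) implies (2.1) and $\rho<2/c_0$. The next theorem therefore contains [6, Theorem 2.2].

**Theorem 2.2.** *Let $a$ and $a_0$ be symmetric and satisfy* (2.1). *If $0<\rho<2/c_0$, then the iterates of Algorithm* 2.1 *satisfy $\|u_h^n-u_h\|_V\to0$.*

**Proof.** Put $b=a_0-a$. On $Z=H\times V_h\times V_h$ consider the symmetric positive semidefinite form

$$[(\mu,p,q),(\mu',p',q')]=\rho^{-1}(\mu,\mu')+b(p,p')+b(q,q'),\qquad |z|_Z^2=[z,z].\tag{2.5}$$

Set

$$z^n=(\epsilon^n,e^n,0),\qquad Kv=(\rho\mathscr Lv,-v,-v),\qquad y=e^{n+1}.$$

Equations (1.3) and (2.2) with $v=y$ say that

$$[z^n,Ky]=(\epsilon^n,\mathscr Ly)-b(e^n,y)=-a_0(y,y).$$

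The first and third components of $z^n+Ky$ are $\epsilon^n+\rho\mathscr Ly$ and $-y$. Hence, by (2.4) and (1.1),

$$\begin{aligned}|z^{n+1}|_Z^2\le|z^n+Ky|_Z^2&=|z^n|_Z^2-2a_0(y,y)+\rho\|\mathscr Ly\|^2+2b(y,y)\\&\le|z^n|_Z^2-(2-\rho c_0)\|y\|_a^2.\end{aligned}\tag{2.6}$$

Summing gives $(2-\rho c_0)\sum_{n\ge1}\|e^n\|_a^2\le|z^0|_Z^2$, so $e^n\to0$ in $V$. □

**Remark 2.3.** The choice of $Z$ and $K$ has a simple explanation. Put $\zeta^n=(\lambda_h^n,u_h^n,0)$ and $T(\mu,p,q)=(\mathscr P_\Lambda\mu,-q,0)$. Then Algorithm 2.1 reads

$$a_0(u_h^{n+1},v)+[\zeta^n,Kv]=l(v)\quad\forall v\in V_h,\qquad \zeta^{n+1}=T(\zeta^n+Ku_h^{n+1}).$$

This is the exact Uzawa algorithm for the form $a_0$, with the non-expansive map $T$ in place of the projection, and (2.6) is its classical proof.

We turn to the non-linear algorithm. The exact correction $r^n\in V_h$ at step $n$ is defined by

$$a(r^n,v)=a(u_h^n,v)+(\lambda_h^n,\mathscr Lv)-l(v)\quad\forall v\in V_h.\tag{2.7}$$

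An inner solver, such as preconditioned conjugate gradients, returns $\psi^n\in V_h$ with

$$\|\psi^n-r^n\|_a\le\delta\|r^n\|_a.\tag{2.8}$$

In a basis of $V_h$, this is condition (2.11) of [6] applied to the current residual.

**Algorithm 2.4.** Starting from $u_h^0\in V_h$ and $\lambda_h^0\in\Lambda$, put $u_h^{n+1}=u_h^n-\psi^n/(1+\delta)$ for $n\ge0$, and define $\lambda_h^{n+1}$ by (2.3).

The following is [6, Theorem 2.7]. In its proof the third component, which was zero in $z^n$, carries the error of the inner solver.

**Theorem 2.5.** *Let $a$ be symmetric, and let* (2.8) *hold for all $n$ with $0\le\delta<2/3$. If*

$$0<\rho<\frac{2-3\delta}{(1-\delta)c_0},$$

*then the iterates of Algorithm* 2.4 *satisfy $\|u_h^n-u_h\|_V\to0$.*

**Proof.** Put $k=\delta/(1-\delta)$, so that the condition on $\rho$ is $0<\rho c_0<2-k$. Let $y=e^{n+1}$, $r=r^n$ and $p=e^n-y=\psi^n/(1+\delta)$. Squaring (2.8) and multiplying by $(1-\delta)/(1+\delta)$ gives

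$$(1-\delta)^2\|r\|_a^2-2(1-\delta)a(r,p)+(1-\delta^2)\|p\|_a^2\le0,$$

that is, $\|(1-\delta)r-p\|_a\le\delta\|p\|_a$. Thus

$$r=(1+k)p+k\xi\quad\text{for some }\xi\in V_h\text{ with }\|\xi\|_a\le\|p\|_a,$$

where we take $\xi=0$ if $\delta=0$.

Use (2.5) with $b=ka$, keep $K$ as before, and let $z=(\epsilon^n,e^n,\xi)$. By (1.3) and (2.7), $(\epsilon^n,\mathscr Ly)=a(r-e^n,y)$. Therefore

$$[z,Ky]=a\big(r-(1+k)e^n-k\xi,\,y\big)=-(1+k)\|y\|_a^2.$$

This time we keep the first two components of $z+Ky$, namely $\epsilon^n+\rho\mathscr Ly$ and $p$. By (2.4) and (1.1),

$$\begin{aligned}\rho^{-1}\|\epsilon^{n+1}\|^2+k\|p\|_a^2\le|z+Ky|_Z^2&=|z|_Z^2-2(1+k)\|y\|_a^2+\rho\|\mathscr Ly\|^2+2k\|y\|_a^2\\&\le|z|_Z^2-(2-\rho c_0)\|y\|_a^2.\end{aligned}$$

Let $E_n=\rho^{-1}\|\epsilon^n\|^2+k\|e^n\|_a^2$. Since $|z|_Z^2\le E_n+k\|p\|_a^2$, the terms in $p$ cancel and

$$E_{n+1}\le E_n-(2-k-\rho c_0)\|e^{n+1}\|_a^2.$$

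Summing gives $\sum_n\|e^n\|_a^2<\infty$, so $e^n\to0$ in $V$. □

**Remark 2.6.** The argument of [6] also allows the symmetric form $a_0$ to change with $n$, provided (1.5) holds with a fixed $\omega$. Theorem 2.5 covers this case too. Let $A$ and $A_n$ be the matrices of $a$ and of the $n$th form, and put $\delta=(\omega-1)/(\omega+1)$. Step (2.2) is the step of Algorithm 2.4 with $\psi^n=(1+\delta)A_n^{-1}Ar^n$. The operator $(1+\delta)A_n^{-1}A$ is self-adjoint with respect to $a$ and has spectrum in $[1-\delta,1+\delta]$, so (2.8) holds. Finally $2-k=(5-\omega)/2$, which gives exactly the range in (1.5).

**Example 2.7.** For Bingham flow in a pipe with viscosity $\nu>0$ and yield limit $g>0$, one has $V=H_0^1(\Omega)$, $a(u,v)=\nu\int_\Omega\nabla u\cdot\nabla v\,dx$ and $\mathscr Lv=g\nabla v$. Both theorems apply with $c_0=g^2/\nu$. In particular, under (2.1), Algorithm 2.1 converges for $0<\rho<2\nu/g^2$.

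## 3. Discretization with numerical integration

The arguments above hold for any Hilbert space $H$ and any non-empty, bounded, closed, convex set $\Lambda\subset H$, with $j(v)=\max_{\mu\in\Lambda}(\mu,\mathscr Lv)$. They need (1.1) only on $V_h$. Quadrature therefore requires no new convergence proof.

Consider the friction model of [6, Section 3]. Here $\Omega$ is a polygon, $a$ is the $H^1(\Omega)$ inner product, and $V_h$ consists of continuous piecewise linear functions. The term $g\int_{\Gamma_1}|v|\,ds$, with $g>0$ and $\Gamma_1\subset\partial\Omega$, is evaluated by the trapezoidal rule.

Let $H$ be the space of real functions on the nodes of $\overline{\Gamma_1}$, with inner product

$$(\mu,\eta)_h=g\sum_e\frac{h_e}{2}\big(\mu(x_e^1)\eta(x_e^1)+\mu(x_e^2)\eta(x_e^2)\big).$$

The sum runs over the edges $e$ on $\Gamma_1$, with lengths $h_e$ and endpoints $x_e^1,x_e^2$. Let $\mathscr L$ be restriction to these nodes, and let $\Lambda=\{\mu:|\mu|\le1\text{ at each node}\}$. Then $j$ is the trapezoidal approximation, and $\mathscr P_\Lambda$ truncates each nodal value to $[-1,1]$.

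If $v$ is linear on $e$ with endpoint values $\alpha$ and $\beta$, then

$$\int_ev^2\,ds=\frac{h_e}{3}(\alpha^2+\alpha\beta+\beta^2)\ge\frac{h_e}{6}(\alpha^2+\beta^2).$$

Let $\hat c_0$ be a constant in the trace inequality $\int_{\Gamma_1}v^2\,ds\le\hat c_0\|v\|_a^2$. It follows that Theorems 2.2 and 2.5 hold for this discretization with $c_0=3g\hat c_0$.

The constant stated in [6] is $3g\hat c_0/2$. The edgewise comparison with factor $3/2$ fails when $\alpha\beta<0$, so we do not assert that value in general. Both theorems apply with it whenever it satisfies (1.1) on $V_h$.

## 4. Examples

We close with three exactly computable iterations that test the hypotheses. Let $\Omega=(0,1)^2$, let $V$ consist of the $H^1$ functions of mean zero, and let $V_h$ consist of the affine ones. Unless stated otherwise, $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$, $\mathscr L=\nabla$ and $l=0$. Then $c_0=1$ and $u_h=0$. We identify each $v\in V_h$ with its gradient in $\mathbb R^2=\mathbb C$, and use constant multipliers.

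**Example 4.1.** Take $a_0=a$, $\rho\ge2$ and $\lambda_h^0=1$. Algorithm 2.1 gives $u_h^{n+1}=-\lambda_h^n$ and $\lambda_h^{n+1}=-\lambda_h^n$, and does not converge. Thus the bound $2/c_0$ cannot be increased under (2.1) alone.

**Example 4.2.** Take $\delta=1/2$, $\rho=1$ and $\psi^n=(1-\theta/2)r^n$, where $\theta=e^{i\pi/3}$. Then (2.8) holds, and $r^n=u_h^n+\lambda_h^n$. Since $\theta^2=\theta-1$ and $(1-\theta/2)(1+\theta)=3/2$, Algorithm 2.4 has the periodic orbit

$$u_h^n=\theta^{n+1},\qquad\lambda_h^n=\theta^n.$$

Thus the step size bound in Theorem 2.5 is sharp at $\delta=1/2$.

**Example 4.3.** Let $J$ be rotation through $\pi/2$, and take

$$a(u,v)=\int_\Omega(I+J)\nabla u\cdot\nabla v\,dx,\qquad a_0(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad\mathscr L=0.$$

Then (1.5) holds with $\omega=c_0=\rho=1$. However, $u_h^{n+1}=-iu_h^n$, which does not converge if $u_h^0\ne0$. The symmetry of $a$ therefore cannot be dropped, either here or in [6].
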